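# Safety Schedules from Compositional Barrier Functions for Switched Impulsive Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A redundant system fails only when all of its components fail at once. For interconnected switched impulsive systems, Bieker et al. exclude this event by a weighted sum of local pseudo barrier functions with an irreducible, mode-independent gain matrix. Such a certificate guarantees that some subsystem is safe at each time, but does not say which one. We show that it determines a schedule that names a safe subsystem in advance, for all initial states and switching signals. For $M$ subsystems and a certificate with relative margin $\delta>0$, the schedule has at most $CM\ln(2/\delta)$ handovers over the infinite horizon, where $C$ is universal. This order is optimal for $M\ge3$ and $\delta\le1/2$. A bound depending only on the gain graph exists exactly when that graph is a bidirectional tree. The proof rests on a sharp-order estimate of independent interest: $\int_0^\infty\|Qe^{tQ}\|_\infty\,dt=O(M)$ for every $M$-state Markov generator $Q$. Two epidemiological examples illustrate the results.

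## I. Introduction

In many networks, a single subsystem may enter a critical state as long as the others do not all do so simultaneously. Examples are backup power supplies, replicated servers, and regions that share hospital capacity during an epidemic. Barrier functions [2] verify requirements of this kind without computing trajectories, and for large networks they are assembled from functions of the subsystems. Most constructions use a small-gain condition [3]–[5]. Bieker et al. [1] need none. They consider switched impulsive systems whose *local pseudo barrier functions* satisfy linear differential inequalities, and they combine these functions by a weighted maximum or a weighted sum. The maximum keeps every subsystem safe. The sum keeps at least one subsystem safe.

To make use of redundancy, however, an operator has to know *which* subsystem is safe. The answer may change over time, and each change requires a handover of the load. Can the safe subsystem be named in advance, and how many handovers does this take? Recent work on products of invariant sets [6] and on unions of barrier sets [8] concerns invariance itself. To our knowledge, the number of handovers has not been studied.

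In this work, we determine this number up to a universal factor. Section II recalls the setting of [1], including its irreducible and mode-independent gain matrix. In Section III, we construct the best schedule obtainable from the constants of a certificate. With $M$ subsystems and relative margin $\delta>0$, it has at most $CM\ln(2/\delta)$ handovers, whatever the dimensions, nonlinearities, and time scales of the subsystems (Theorem 8). For $M\ge3$, a directed ring can require $\lfloor M\ln(1/\delta)/33\rfloor$ handovers. On bidirectional trees, $30M$ suffice even without a margin, and no other gain graph admits a margin-free bound (Theorem 9). Section IV gives two examples. The second has a barrier function that is a sum of local terms, but has no certificate of the type constructed in [1].

Our starting point is the comparison principle behind vector barrier certificates [7], which turns the question into one about the oscillations of a Markov chain. The closest results we know are spectral. Dmitriev and Dynkin [9] showed that the eigenvalues of an $M$-state generator satisfy $|\operatorname{Im}\zeta|\le\cot(\pi/M)|\operatorname{Re}\zeta|$. Refinements involve the graph [10] or thermodynamic forces [11], [12]. These bounds describe a single mode, whereas a transient can combine many non-orthogonal modes on unrelated time scales. Theorem 6 controls the whole transient at the same order $M$. Its proof uses the quadratic variation of a martingale, an idea we take from Aldous and Shepp [13].

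## II. Theoretical Basics

### A. Interconnected Switched Impulsive Systems

We assume that the control laws are fixed and already substituted into the dynamics.

**Definition 1.** An *interconnected switched impulsive system* $\Sigma$ consists of $M\ge2$ subsystems

$$
\Sigma_i:\ \begin{cases}\dot x_i(t)=f_{i,\sigma(t)}(x_i(t),\omega_i(t)), & t\notin\Omega_i,\\ x_i(t)=g_i(x_i^-(t),\omega_i^-(t),t), & t\in\Omega_i,\end{cases}
$$

with states $x_i\in X_i\subseteq\mathbb R^{n_i}$ and internal inputs $\omega_i=(x_j)_{j\in I_i}$, where $i\notin I_i$. The superscript $-$ denotes the left limit. The switching signal $\sigma\colon[0,\infty)\to\{1,\dots,N\}$ is right-continuous, and the impulse times $\Omega_i$ are positive. Every bounded interval contains finitely many switches and impulses. Solutions are right-continuous, absolutely continuous between impulses, and have their values and left limits in a set $X\subseteq\prod_iX_i$.

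The initial set and the unsafe set are subsets of $X$ with

$$X_0\subseteq\prod_iX_{0,i},\qquad X_{\mathsf{unsafe}}\subseteq\prod_iX_{\mathsf{unsafe},i},$$

and $X_{\mathsf{safe}}=X\setminus X_{\mathsf{unsafe}}$. We call $\Sigma_i$ *safe at time $t$* if $x_i(t)\notin X_{\mathsf{unsafe},i}$.

### B. Local Pseudo Barrier Functions

The next definition collects the hypotheses of the sum formulation in [1].

**Definition 2.** A *sum certificate* for $\Sigma$ consists of $C^1$-functions $B_i$ of $x_i$ and constants $\lambda_i,\varepsilon_{1,i},\varepsilon_{2,i}\in\mathbb R$, $\gamma_{ij}\ge0$ such that

$$B_i\le\varepsilon_{1,i}\ \text{ on }X_{0,i},\qquad B_i>\varepsilon_{2,i}\ \text{ on }X_{\mathsf{unsafe},i},\tag{1a}$$

$$\frac{\partial B_i}{\partial x_i}f_{i,p}(x_i,\omega_i)\le\lambda_iB_i(x_i)+\sum_{j\in I_i}\gamma_{ij}B_j(x_j)\quad\text{for all }x\in X\text{ and all }p,\tag{1b}$$

$$B_i(g_i(x_i,\omega_i,t))\le B_i(x_i)\quad\text{for all }x\in X\cap\overline{X_{\mathsf{safe}}},\ t\in\Omega_i.\tag{1c}$$

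Put $\gamma_{ij}=0$ for $j\notin I_i$. The *gain graph*, whose edges are the pairs $(i,j)$ with $\gamma_{ij}>0$, must be strongly connected. By the Perron–Frobenius theorem, the *gain matrix* $A=\operatorname{diag}(\lambda_i)+(\gamma_{ij})$ then has a positive left eigenvector $k$, unique up to scaling, with $k^\top A=\nu k^\top$. We require

$$k^\top\varepsilon_1\le0\le k^\top\varepsilon_2.\tag{2}$$

The triple $(A,\varepsilon_1,\varepsilon_2)$ is the *data* of the certificate. The certificate has *margin* $\delta\in(0,1]$ if

$$
\delta\sum_ik_i|\varepsilon_{1,i}|\le\begin{cases}k^\top(\varepsilon_2-\varepsilon_1),&\nu\le0,\\-k^\top\varepsilon_1,&\nu>0.\end{cases}\tag{3}
$$

It is shown in [1] that $\sum_ik_iB_i$ is then a barrier function. The margin measures the relative slack in (2). In particular, some positive margin is available whenever $k^\top\varepsilon_1<0$.

We associate with the data the functions

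$$z(t)=e^{tA}\varepsilon_1,\qquad h_i(t)=k_i\,(z_i(t)-\varepsilon_{2,i}).$$

By (2), they satisfy

$$\sum_ih_i(t)=e^{\nu t}k^\top\varepsilon_1-k^\top\varepsilon_2\le0.\tag{4}$$

The following lemma is the usual comparison principle, cf. [7], with impulses included.

**Lemma 3.** *Every solution starting in $X_0$ satisfies $B_i(x_i(t))\le z_i(t)$ for all $i$ and $t$. In particular, $\Sigma_i$ is safe whenever $h_i(t)\le0$.*

*Proof.* Let $b(t)=(B_i(x_i(t)))_i$. By (1a), $b(0)\le z(0)$. Between impulses, (1b) gives $\frac d{dt}(z-b)\ge A(z-b)$ almost everywhere. Since $e^{tA}$ has nonnegative entries, variation of constants shows that $b\le z$ persists until the next impulse. While $b\le z$, (4) and (1a) imply that some subsystem is safe, so $x(t)\in X_{\mathsf{safe}}$. The left limit at the next impulse therefore lies in $\overline{X_{\mathsf{safe}}}$, and by (1c) no component of $b$ increases there. Induction over the impulse times completes the proof. ∎

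## III. Handover Bounds for the Interconnected System

We first reduce the scheduling problem to counting oscillations of $h$. We then prove two estimates and combine them into the main results.

### A. Schedules and Rounds

**Definition 4.** A *schedule* is a right-continuous map $\mathbf s\colon[0,\infty)\to\{1,\dots,M\}$ with finitely many discontinuities in each bounded interval. Its discontinuities are called *handovers*. It is *valid* if $\Sigma_{\mathbf s(t)}$ is safe at every time $t$, along every solution starting in $X_0$ and for every switching signal.

A *round* of an $\mathbb R^M$-valued function is an interval on which each component is positive somewhere. We write $R$ for the supremum of the number of pairwise disjoint rounds of $h$ in $[0,\infty)$.

A natural rule is to choose the subsystem whose guarantee lasts longest. Set $t_0=0$ and, as long as $t_r<\infty$,

$$t_{r+1}=\max_i\ \inf\{t>t_r:h_i(t)>0\},\tag{5}$$

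with $\inf\emptyset=\infty$. On $[t_r,t_{r+1})$, let $\mathbf s$ be a maximizing index. Let $H\in\{0,1,\dots,\infty\}$ be the number of finite times $t_r$ with $r\ge1$.

**Theorem 5.** *The rule (5) defines a schedule that is valid for every system having a sum certificate with the given data. For one such system, every valid schedule has at least $H$ handovers. Moreover, $R\le H\le2R$.*

*Proof.* Each $h_i$ is analytic, so it has constant sign on sufficiently small open intervals to the left and to the right of any point. By (4), one of these signs is nonpositive on each side. The right side gives $t_{r+1}>t_r$. The left side shows that the $t_r$ cannot converge to a finite limit. Validity follows from Lemma 3 and continuity of $h$.

The *comparison system* $\dot x=Ax$ on $\mathbb R^M$, with

$$X_{0,i}=\{\varepsilon_{1,i}\},\qquad X_{\mathsf{unsafe},i}=(\varepsilon_{2,i},\infty)$$

and with $X_0$ and $X_{\mathsf{unsafe}}$ the corresponding products, has the certificate $B_i=x_i$ with the same data. Its $i$-th subsystem is safe exactly when $h_i\le0$.

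Consider a valid schedule for it with handover times $t'_r$, where $t'_0=0$ and missing times are $\infty$. Suppose $t'_r\le t_r<t'_{r+1}$. The subsystem used on $[t'_r,t'_{r+1})$ is safe on $[t_r,t'_{r+1})$, so $t'_{r+1}\le t_{r+1}$. By induction, $t'_r\le t_r$ for all $r$, and there are at least $H$ handovers.

A valid schedule for the comparison system cannot be constant on a round. Hence $R\le H$. Conversely, if $t_{r+1}<\infty$, then $(t_r,t_{r+2})$ is a round by (5). Taking even $r$ gives $H\le2R$. ∎

### B. Two Estimates

A *Markov generator* is a matrix $Q=(q_{ij})$ with nonnegative off-diagonal entries and zero row sums. For matrices, $\|\cdot\|$ denotes the maximum absolute row sum. Put

$$P_t=e^{tQ},\qquad V(t)=\|QP_t\|.$$

Since $\|P_t\|=1$, the function $V$ is nonincreasing. Since $Q$ and $P_t$ commute,

$$\|Q^nP_t\|\le V(t/n)^n.\tag{6}$$

**Theorem 6.** *There is a universal constant $C_0$ such that every Markov generator on $M$ states satisfies*

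$$\int_0^\infty\|Qe^{tQ}\|\,dt\le C_0M.$$

The order is optimal. Any eigenvalue $\zeta\neq0$ bounds the integral from below by $|\zeta|/|\operatorname{Re}\zeta|$, and this ratio reaches $1/\sin(\pi/M)$ for the directed ring with unit rates.

The idea of the proof is as follows. If the chain often returns to a state it has just left, it loses track of time and $V$ decays. Otherwise, many states are being left behind, which lowers the trace of the resolvent. That trace can drop by at most $M$ over all time scales together.

*Proof.* Let $Z$ be the Markov chain with generator $Q$. Throughout, $S$ and $L$ range over the integer powers of two.

**Step 1: Resolvents.** Define

$$G_S=(I-SQ)^{-1}=\frac1S\int_0^\infty e^{-\tau/S}P_\tau\,d\tau,\qquad\rho_j(S)=G_S(j,j).$$

The matrix-forest theorem [14] implies that $\operatorname{adj}(I-SQ)=\sum_{m<M}S^mF_m$ with entrywise nonnegative matrices $F_m$. Since $G_S$ is stochastic, every row of $F_m$ sums to the coefficient $c_m$ of $S^m$ in $\det(I-SQ)$. Thus $G_S$ is a convex combination of at most $M$ fixed stochastic matrices, with weights $c_mS^m/\sum_lc_lS^l$. The reciprocal of each nonzero weight is convex in $\ln S$. Each weight is therefore unimodal and has total variation at most $2$. Hence

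$$\sum_S\|G_S-G_{2S}\|\le2M.\tag{7}$$

Let $T_j$ be the hitting time of $j$, and consider the nonincreasing function $b_j(\tau)=\sum_{i\ne j}q_{ji}\,\mathbb P_i(T_j>\tau)$. Decomposing at the last exit from $j$, as in the theory of regenerative phenomena [15], gives

$$1=P_t(j,j)+\int_0^tP_\tau(j,j)\,b_j(t-\tau)\,d\tau.$$

Taking Laplace transforms yields

$$\frac1{\rho_j(S)}=1+\int_0^\infty e^{-\tau/S}b_j(\tau)\,d\tau.\tag{8}$$

So $\rho_j$ is nonincreasing with values in $(0,1]$. Consequently,

$$\kappa(S):=\sum_j\big(\rho_j(S)-\rho_j(2S)\big)\ge0,\qquad\sum_S\kappa(S)\le M.\tag{9}$$

The integral formula for $G_S$ also gives

$$\int_0^SP_\tau(j,j)\,d\tau\le eS\rho_j(S),\qquad\rho_j(2S)\ge\tfrac12\rho_j(S).\tag{10}$$

**Step 2: Reduction to slow times.** The semigroup is bounded and its generator has no nonzero imaginary eigenvalue. Hence $V$ decays exponentially, and the numbers $a_m=4^mV(4^m)$, $m\in\mathbb Z$, are summable.

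Call $t=4^m$ *slow* if $V(4t)\ge V(t)/8>0$. We have $a_{m+1}\le4a_m$ for slow times and $a_{m+1}\le a_m/2$ otherwise. Summing these inequalities gives

$$\int_0^\infty V\le3\sum_ma_m\le24\sum_{4^m\text{ slow}}a_m.$$

The *scale* of a slow time $t$ is the unique $L$ with $1/(64L)<V(t)\le1/(32L)$. Let $\mathcal L$ be the set of scales that occur, and let $t_L$ be the largest slow time of scale $L$. Summing a geometric series for each scale, we obtain

$$\int_0^\infty V\le\sum_{L\in\mathcal L}\frac{t_L}L.\tag{11}$$

In Steps 3–5, fix $L\in\mathcal L$ and write $t=t_L$ and $v=1/(32L)$. Then $V(t)\le v$ and $V(4t)>v/16$. Choose a state $j_0$ and a vector $\phi$ with $\|\phi\|_\infty\le1$ such that

$$-(QP_{4t}\phi)(j_0)=V(4t).$$

**Step 3: There are few scales.** The function $\tau\mapsto(P_{4t+\tau}\phi)(j_0)$ has derivative $-V(4t)$ at zero. By (6), its second derivative is bounded in absolute value by $v^2$. Inserting its Taylor expansion into the integral for $G_S$ gives

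$$\big((G_S-G_{2S})P_{4t}\phi\big)(j_0)\ge\frac{vS}{16}-5v^2S^2.$$

For $S=L/4$, the right side equals $3\cdot2^{-14}$. Thus $\|G_{L/4}-G_{L/2}\|\ge2^{-13}$, and (7) implies

$$|\mathcal L|\le2^{14}M.\tag{12}$$

**Step 4: Returns create variance.** Let $S\le L/2$. In this step and the next, we prove

$$\kappa(S)\le\frac L{KS}\quad\Longrightarrow\quad\frac tL\le\frac{KL}S,\qquad K:=2^{31}.\tag{13}$$

We may assume $t>L$. Start $Z$ in $j_0$. For $0\le r\le2t$, put

$$U(r,j)=(P_{4t-r}\phi)(j),\qquad Y_r=U(r,Z_r).$$

Then $Y$ is a martingale with $|Y|\le1$. By (6), $|\partial_rU|\le v$ and $|\partial_r^2U|\le v^2$.

Call $j$ *rising at $r$* if $\partial_rU(r,j)\ge v/32$. Since $\mathbb E\,\partial_rU(r,Z_r)=V(4t)>v/16$, the state $Z_r$ is rising at $r$ with probability at least $1/32$. If $j$ is rising at $r\le t$ and $0\le\tau\le L$, then

$$U(r+\tau,j)-U(r,j)\ge\frac{v\tau}{32}-\frac{v^2\tau^2}2\ge2^{-11}\frac\tau L.$$

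Let $E_r$ be the event that $Z_r$ is rising at $r$ and $Z_{r+\tau}=Z_r$ for some $\tau\in[S,L]$. On $E_r$, there is $D\in\{2S,4S,\dots,L\}$ with

$$\sup_{0\le\tau\le D}(Y_{r+\tau}-Y_r)\ge2^{-12}D/L.$$

Doob's maximal inequality gives

$$\mathbb P(E_r)\le2^{24}L^2\sum_D\frac{\mathbb EY_{r+D}^2-\mathbb EY_r^2}{D^2}.$$

The integral of each numerator over $r\in[0,t]$ telescopes and is at most $D$. Therefore

$$\int_0^t\mathbb P(E_r)\,dr\le2^{24}L^2/S.\tag{14}$$

**Step 5: Failures to return lower the trace.** Put

$$\chi_j=\mathbb P_j(Z_\tau\ne j\text{ for all }\tau\in[S,L]),\qquad\mathcal D=\{j:\chi_j\ge1/64\}.$$

By the Markov property, for $r\le t$,

$$\frac1{32}\le\mathbb P(E_r)+\sum_j\mathbb P(Z_r=j)\chi_j\le\mathbb P(E_r)+\frac1{64}+\mathbb P(Z_r\in\mathcal D).$$

By the strong Markov property and (10), the expected time spent in $j$ during any interval of length $L$ is at most $eL\rho_j(L)$. At most $2t/L$ such intervals cover $[0,t]$. Integrating and using (14), we get

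$$\frac t{64}\le\frac{2^{24}L^2}S+2et\sum_{j\in\mathcal D}\rho_j(L).\tag{15}$$

Fix $j\in\mathcal D$ and write $\beta=b_j(L/2)$. The last-exit decomposition and (10) give

$$\frac1{64}\le\chi_j=\int_0^SP_\tau(j,j)\,b_j(L-\tau)\,d\tau\le e\beta S\rho_j(S).\tag{16}$$

Since $b_j\ge\beta$ on $[0,L/2]$, formula (8) yields

$$\frac1{\rho_j(L)}\ge\frac{\beta L}3,\qquad\frac1{\rho_j(2S)}-\frac1{\rho_j(S)}\ge\beta S(1-e^{-1/2})^2\ge\frac{\beta S}7.$$

The second inequality, (10), and (16) imply

$$\rho_j(S)-\rho_j(2S)\ge\frac{\beta S\rho_j(S)^2}{14}\ge\frac1{14(64e)^2\beta S}.$$

Combining this with the first inequality and $42(64e)^2<2^{21}$, we obtain

$$\rho_j(L)\le2^{21}\frac SL\big(\rho_j(S)-\rho_j(2S)\big).$$

The last term of (15) is thus at most $2^{24}t\,\kappa(S)S/L$. Under the hypothesis of (13), this is at most $t/128$, and (13) follows.

**Step 6: Summation.** For $L\in\mathcal L$, let $S(L)$ be the largest $S\le L/2$ satisfying the hypothesis of (13). It exists because $\kappa\le M$.

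By (12) and (13), the scales with $S(L)=L/2$ contribute at most $2K\cdot2^{14}M$ to (11).

For any other scale, maximality of $S=S(L)$ gives $L/S<2K\kappa(2S)$. For fixed $S$, the ratios $L/S$ in question are distinct powers of two, so their sum is at most $4K\kappa(2S)$. By (9) and (13), these scales contribute at most $4K^2M$. The theorem follows with $C_0=2^{65}$. ∎

The second estimate counts rounds. Counting the zeros of each component separately would lose a factor $M$. We instead count the zeros of one random linear combination, in the spirit of integral geometry [16]. Cauchy coefficients suit the $\ell_1$-norm, and the signs of such projections have been studied in [17].

**Lemma 7.** *Let $w\colon J\to\mathbb R^M$ be continuous on an interval $J$, with $\sum_iw_i\le0$. Suppose that every linear combination of the $w_i$ either vanishes identically or has at most $d$ zeros. Then $w$ has at most $15d$ disjoint rounds.*

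*Proof.* Let $\xi$ have independent standard Cauchy entries. We first show that, for $\|a\|_1=\|b\|_1=1$,

$$p:=\mathbb P\big((\xi^\top a)(\xi^\top b)<0\big)\ge\frac{2\ln2}{\pi^2}\|a-b\|_1.\tag{17}$$

For nonzero reals $\alpha,\beta$,

$$\int_0^\infty\ln\left|\frac{\alpha+r\beta}{\alpha-r\beta}\right|\frac{dr}r=\frac{\pi^2}2\operatorname{sgn}(\alpha\beta),$$

and the integrand has constant sign. Moreover, $\xi^\top c$ is Cauchy with scale $\|c\|_1$, so $\mathbb E\ln|\xi^\top c|=\ln\|c\|_1$ for $c\ne0$. Fubini's theorem gives

$$\frac{\pi^2}2(1-2p)=\int_0^\infty\ln\frac{\|a+rb\|_1}{\|a-rb\|_1}\frac{dr}r.$$

Subtract this from the scalar identity with $\alpha=\beta=1$, and use $\|a+rb\|_1\le1+r$. The result is

$$\pi^2p\ge\int_0^\infty\ln\frac{\|a-rb\|_1}{|1-r|}\frac{dr}r,$$

with a nonnegative integrand. Put $D=\|a-b\|_1\le2$. For $1-D/2\le r\le1$, we have $\|a-rb\|_1\ge D-(1-r)$. The integral over $(0,1)$ is therefore at least

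$$\int_0^{D/2}\ln\frac{D-s}s\,ds=D\ln2.$$

The substitution $r\mapsto1/r$ exchanges $a$ and $b$ and gives the same bound over $(1,\infty)$. This proves (17).

Now take $m$ disjoint rounds. In each of them, select for every $i$ a time at which $w_i>0$. List all selected times as $\tau_1<\tau_2<\dots$ and put $a_l=w(\tau_l)/\|w(\tau_l)\|_1$.

At the first selected time of a round, the negative entries of $a_l$ have total absolute value at least $1/2$, because $\sum_iw_i\le0$. Each of these entries becomes positive at a later selected time of the same round. Hence

$$\sum_l\|a_{l+1}-a_l\|_1\ge m/2.$$

By (17), the sequence $\xi^\top w(\tau_l)$ has on average at least $m\ln2/\pi^2$ sign changes. It never has more than $d$. Thus $m\le\pi^2d/\ln2\le15d$. ∎

### C. The Number of Handovers

**Theorem 8.** *There is a universal constant $C$ such that, for every sum certificate with $M$ subsystems and margin $\delta\in(0,1]$, the schedule (5) satisfies*

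$$H\le CM\ln(2/\delta).$$

*In particular, one fixed subsystem is safe at all times after the last handover, along all solutions starting in $X_0$.*

*Proof.* If $\varepsilon_1=0$, then $h$ is constant and $H=0$. Otherwise, scale $k$ so that $\sum_ik_i|\varepsilon_{1,i}|=1$. Put

$$y_i(t)=e^{-\nu t}k_iz_i(t),\qquad Q^\top=\operatorname{diag}(k)(A-\nu I)\operatorname{diag}(k)^{-1}.$$

The identity $k^\top A=\nu k^\top$ shows that $Q$ is a Markov generator. We have $y(t)^\top=y(0)^\top P_t$ and $\|y(0)\|_1=1$. By (3) and (4),

$$e^{-\nu t}\sum_ih_i(t)\le-\delta\qquad\text{for all }t\ge0.\tag{18}$$

Let $n=\lceil\ln(2/\delta)\rceil$ and $W(t)=V(t/n)$. By (6) and Theorem 6,

$$\|y^{(n)}(t)\|_1\le W(t)^n,\qquad\int_0^\infty W\le nC_0M.$$

Divide $[0,\infty)$ into at most $e^2C_0M+1$ intervals, called pieces, on each of which the integral of $W$ is at most $n/e^2$.

Let $[a,b]$ be a compact subinterval of a piece. Let $p_i$ be the Taylor polynomial of $y_i$ of degree $n-1$ at the *right* endpoint $b$. On $[a,b]$,

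$$|y_i-p_i|\le\eta_i:=\int_a^b\frac{(\tau-a)^{n-1}}{(n-1)!}\,|y_i^{(n)}(\tau)|\,d\tau.$$

Since $W$ is nonincreasing, $(\tau-a)W(\tau)\le\int_a^\tau W$. Using $n!\ge(n/e)^n$, we obtain

$$\sum_i\eta_i\le\frac1{n!}\left(\int_a^bW\right)^n\le e^{-n}\le\frac\delta2.\tag{19}$$

Define

$$w_i(t)=p_i(t)+\eta_i-e^{-\nu t}k_i\varepsilon_{2,i}.$$

On $[a,b]$, we have $e^{-\nu t}h_i\le w_i\le e^{-\nu t}h_i+2\eta_i$. Hence every round of $h$ in $[a,b]$ is a round of $w$, and $\sum_iw_i\le0$ by (18) and (19).

All $w_i$ lie in the span of $1,t,\dots,t^{n-1},e^{-\nu t}$. By Rolle's theorem, a nonzero function in this span has at most $n$ zeros. Lemma 7 therefore allows at most $15n$ disjoint rounds in $[a,b]$.

Every round contains a compact round, so the same bound holds for the whole piece. A round that is not contained in one piece contains a division point. Thus

$$R\le(e^2C_0M+1)(15n+1),$$

and the claim follows from $H\le2R$. ∎

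The next theorem shows that this estimate has the right order and identifies when the margin is needed. A strongly connected graph without directed cycles of length at least three is a *bidirectional tree*. Indeed, every edge lies on a cycle and hence has a reverse edge, and the underlying undirected graph has no cycle.

**Theorem 9.** *The following statements hold for data satisfying Definition 2.*

1. *If $A$ has only real eigenvalues, in particular if the gain graph is a bidirectional tree, then $H\le30M$. No margin is required.*
2. *On the bidirectional path with $M$ nodes, there are data with positive margin and $H\ge\lfloor M/8\rfloor$.*
3. *Let $\mathcal G$ be strongly connected and contain a directed cycle of length $\ell\ge3$. For every $\delta\in(0,1)$, there are data with gain graph $\mathcal G$ and margin $\delta$ such that*
$$H\ge\left\lfloor\frac{\ell\ln(1/\delta)}{33}\right\rfloor.$$
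*On the directed ring with $M\ge3$ nodes, there are data without a margin for which $H=\infty$.*

*Consequently, $H$ is bounded over all data with a given gain graph if and only if that graph is a bidirectional tree. For $M\ge3$ and $\delta\le1/2$, the largest value of $1+H$ at margin $\delta$ is of order $M\ln(1/\delta)$.*

*Proof.* 1) On a tree, we can choose $d_i>0$ with $d_i\gamma_{ij}=d_j\gamma_{ji}$ by proceeding outward from a root. Then $A$ is similar to a symmetric matrix and has real eigenvalues.

Whenever the eigenvalues are real, every linear combination of the $h_i$ solves a constant-coefficient linear differential equation of order $M+1$ with real characteristic roots. By repeated use of Rolle's theorem, a nonzero solution has at most $M$ zeros. Lemma 7 and (4) give $R\le15M$, so $H\le30M$.

2) Let $-A$ be the Laplacian of the path, so that $k=\mathbf1$ and $\nu=0$. For $0\le m<M$, the matrix $-A$ has the eigenvalues and eigenvectors

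$$\mu_m=2-2\cos\frac{\pi m}M,\qquad\phi_m(i)=\cos(m\theta_i),\qquad\theta_i=\frac{\pi(2i-1)}{2M}.$$

Put $\zeta_m=-1$ if $m=0$ or $m\equiv1\pmod4$, and $\zeta_m=1$ otherwise. For a parameter $\alpha>0$, choose

$$\varepsilon_2=0,\qquad\varepsilon_1=\sum_m\zeta_m\,e^{\alpha(8\mu_m-\mu_m^2)}\phi_m.$$

Then $k^\top\varepsilon_1=-M<0$. The times $\tau_m=\alpha(8-2\mu_m)$ are positive and strictly decreasing in $m$, and

$$e^{-\alpha\mu_m^2}z(\tau_m)=\sum_l\zeta_l\,e^{-\alpha(\mu_l-\mu_m)^2}\phi_l\ \longrightarrow\ \zeta_m\phi_m\qquad(\alpha\to\infty).$$

Fix $i$ and a multiple $q$ of $8$ with $q+6<M$, and write $c_m=\cos(m\theta_i)$. We claim that $\zeta_mc_m>0$ for some $m\in\{q+2,\dots,q+6\}$. Otherwise,

$$c_{q+2},\,c_{q+3},\,c_{q+4},\,c_{q+6}\le0\le c_{q+5}.$$

The recurrence $c_{m-1}+c_{m+1}=2c_m\cos\theta_i$ and $c_0=1$ exclude two consecutive zeros. If $\cos\theta_i<0$, the recurrence at $m=q+3$ forces three consecutive zeros. If $\cos\theta_i>0$, the recurrence at $m=q+5$ does the same. If $\cos\theta_i=0$, then $c_{q+4}=1$. Each case is contradictory, which proves the claim.

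For large $\alpha$, the disjoint intervals $[\tau_{q+6},\tau_{q+2}]$ are therefore rounds. There are at least $\lfloor M/8\rfloor$ of them.

3) Label the cycle $1,\dots,\ell$. Give its edges the gain $1$ and all other edges of $\mathcal G$ a gain $\eta>0$. Choose the diagonal of $A$ so that all column sums vanish. Then $k=\mathbf1$ and $\nu=0$. With $\theta=2\pi/\ell$, set

$$
(\varepsilon_{1,i},\varepsilon_{2,i})=\begin{cases}(\cos i\theta,\ \delta),&i\le\ell,\\(0,\ -\beta),&i>\ell.\end{cases}
$$

We have $k^\top\varepsilon_1=0$ and $\sum_{i\le\ell}|\cos i\theta|<\ell$. Hence (2) and (3) hold for small $\beta>0$.

For $\eta=0$, the components outside the cycle satisfy $z_i=0>-\beta$. Those on the cycle solve $\dot z_i=z_{i+1}-z_i$ with indices modulo $\ell$, so

$$z_i(t)=e^{-(1-\cos\theta)t}\cos(i\theta+t\sin\theta).\tag{20}$$

Over one period $T=2\pi/\sin\theta$, the amplitude decreases by the factor $e^{-2\pi\tan(\pi/\ell)}$. Since $2\pi\ell\tan(\pi/\ell)\le6\sqrt3\,\pi<33$, every component on the cycle exceeds $e^{-33r/\ell}$ somewhere in $[(r-1)T,rT)$. This interval is thus a round for every positive integer $r\le\ell\ln(1/\delta)/33$.

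These rounds are witnessed by finitely many strict inequalities, so they persist for small $\eta>0$. For the directed ring with $\varepsilon_2=0$, every period of (20) is a round, and $H=\infty$.

The final assertions follow from 1), 3), and Theorem 8. ∎

**Remark 10.** By Theorem 5, the lower bounds hold for linear systems with one initial state and no switches or impulses. Measuring the state or knowing the switching signal therefore does not reduce the worst-case number of handovers.

**Remark 11.** The results also restrict what a sum certificate can prove. Suppose that, along one solution starting in $X_0$, there are $m$ disjoint time intervals in each of which every subsystem is unsafe at least once. Then $H\ge m$, so every margin satisfies

$$\delta\le2e^{-m/(CM)}.$$

If there are infinitely many such intervals, no certificate with positive margin exists, whatever class of functions $B_i$ is searched.

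## IV. Epidemiological Examples

We first consider a susceptible–infectious–susceptible model on a ring of $M$ patches, where $M$ is divisible by four. The infected fraction $x_i\in[0,1]$ of patch $i$ evolves according to

$$
\Sigma_i:\ \begin{cases}\dot x_i=\beta_{i,\sigma(t)}\,x_i(1-x_i)-r_ix_i+x_{i+1}-x_i,&t\notin\Omega_i,\\x_i=c_i\,x_i^-,&t\in\Omega_i.\end{cases}
$$

The seasonal transmission rates and the recovery rates satisfy $0\le\beta_{i,p}\le r_i$. The factors $c_i\in[0,1]$ describe treatment campaigns. With $\theta=2\pi/M$, $\bar x\in(0,1/2]$, and $\delta\in(0,1)$, let

$$X_{0,i}=[0,\bar x(1+\cos i\theta)],\qquad X_{\mathsf{unsafe},i}=(\bar x(1+\delta),1].$$

The functions $B_i=x_i/\bar x-1$ satisfy $\dot B_i\le B_{i+1}-B_i$ and do not increase at impulses. They form a sum certificate with margin $\delta$ whose comparison trajectory is (20) with $\ell=M$.

Here $z_{M/4}=-z_{3M/4}$. A valid schedule therefore starts with patch $M/4$ and alternates between these two patches every half-period $T/2$. It can stop alternating once the amplitude in (20) is at most $\delta$.

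For $M=100$ and $\delta=0.01$, we have $\ln(1/\delta)/(\pi\tan(\pi/M))\approx46.6$. This schedule thus has $46$ handovers, and it works for all seasonal patterns and campaign dates. Each of the first $23$ periods is a round, so $23\le H\le46$.

The second example has two patches with seasonal migration. On $X=[0,\infty)^2$, let

$$\dot x_1=-\dot x_2=a_{\sigma(t)}x_2-(1-a_{\sigma(t)})x_1,\qquad a_1=0.9,\quad a_2=0.1,$$

with initial state $(1/2,1/2)$. The system is unsafe if both patches exceed $0.6$. The function $x_1+x_2-1.1$ is constant along solutions, negative initially, and positive on the unsafe set. It is therefore a barrier function, and it is a sum of local terms.

Now let the two modes alternate with seasons of length $2$. Since $x_1+x_2=1$, we have $\dot x_1=a_\sigma-x_1$. The favored patch ends each season at or above $0.9(1-e^{-2})>0.7$. Every valid schedule thus has infinitely many handovers.

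A strongly connected graph on two nodes is a bidirectional tree. By Theorem 9, this system has no sum certificate, with or without a margin. The sum construction of [1] therefore has no converse, even for linear modes and an affine barrier function.

## V. Conclusion

A sum of local pseudo barrier functions carries more information than the safety of the network. Its data determine a schedule of safe subsystems that is independent of the initial state and the switching signal. With a positive margin $\delta$, this schedule has $O(M\ln(2/\delta))$ handovers, and directed rings attain that order for $\delta\le1/2$. Bidirectional trees are exactly the gain graphs for which the dependence on the margin disappears. The same bounds show that subsystems which take turns being unsafe forever cannot be certified with a positive margin.

The constant in Theorem 8 is very large and has not been optimized. It plays no role in computing the schedule, since (5) gives the optimum for the available data directly. The best constant remains open, as does the precise dependence on gain graphs that contain many short cycles.
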